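# P-Mappings and the Limits of Relative Monotonicity over Countable Products of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence results for relatively monotone variational inequalities over countable products use weights that are fixed in advance. We ask how far the weights may depend on the pair of points being compared. The strict form of this condition is the P property. On a countable product of weakly compact convex sets, we prove existence for every P-mapping whose components are bounded, convex-valued and have closed graphs. Coercivity cannot replace compactness: for each $\varepsilon>0$ we construct a P-mapping $G(u)=u-f(u)$ on $l_2$, with $f$ bounded and $(1+\varepsilon)$-Lipschitz, such that $\|G(u)\|\ge1$ everywhere. If the $s$th weight is confined to $[1,b_s]$, existence holds for all Lipschitz coercive mappings on $l_2$ exactly when the sequence $(b_s)$ is bounded. The same threshold holds for bounded affine, possibly discontinuous, mappings on compact products of intervals in $l_2$.

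**Key words:** Countable product of sets, Counterexamples, Existence results, P-mappings, Relative monotonicity, Variational inequalities

## 1. Introduction

An equilibrium problem with infinitely many agents or periods leads to a variational inequality (VI) over a countable product of sets. If the factors are only weakly compact, fixed point theorems require weak continuity of the cost mapping. The usual substitute is monotonicity (Minty, 1962; Browder, 1965), which ignores the product structure. In finite dimensions this structure is exploited by P-mappings (Moré and Rheinboldt, 1973; Moré, 1974; Facchinei and Pang, 2003; for recent work, see Arefizadeh and Nedić, 2026). According to Allevi et al. (2004), Bianchi (1993) observed that their infinite-dimensional analogues are too weak for existence proofs based on the Ky Fan Lemma.

Relative monotonicity was designed to lie between these two notions. It requires monotonicity after each component of the mapping has been multiplied by a positive constant. The idea goes back to Rosen (1965). Konnov (2001) used it to prove existence in Banach spaces, and Allevi et al. (2001, 2004) treated set-valued vector problems over finite and countable products. The last paper covers both weakly compact sets and coercive mappings, and needs only hemicontinuity. Versions based on pseudomonotonicity in the sense of Brézis are due to Ansari and Khan (2003) and Beldiman and Preda (2007). These results keep the weights fixed, whereas the P property amounts to choosing new weights for each pair of points.

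In this paper, we determine how much of that freedom the countable theory can bear. On a weakly compact product, and for bounded mappings with closed graphs, the P property alone gives existence (Theorem 1). The difficulty is that the index at which the P inequality holds may escape to infinity along a sequence of approximations. Example 1 shows that the P property of all finite subsystems is not enough. We overcome this by constructing two points in alternation, with one of them represented by a net at each stage.

The other two settings behave differently. A Lipschitz coercive P-mapping on $l_2$ may have no approximate zeros, even if it is an arbitrarily small Lipschitz perturbation of a monotone mapping (Theorem 3). For Lipschitz coercive mappings on $l_2$, and for bounded affine mappings on compact products of intervals, variable weights guarantee existence precisely when they have a common upper bound (Theorems 2 and 4). To our knowledge, neither the countable existence theorem nor these obstructions were known. Our positive results concern monotone type conditions and do not contain the pseudomonotone results of Allevi et al. (2004).

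## 2. Problem formulations and preliminary facts

Let $I=\{1,2,\dots\}$. For $s\in I$, let $U_s$ be a nonempty closed convex subset of a real Banach space $E_s$. Unless stated otherwise, $U=\prod_{s\in I}U_s$, with the complete metric

$$\rho(u,v)=\sum_{s\in I}2^{-s}\min\{1,\|u_s-v_s\|\}. \tag{1}$$

Given mappings $G_s:U\to2^{E_s^*}$, put $G=(G_s\mid s\in I)$ and

$$\Gamma=\{(u,g)\mid u\in U,\ g_s\in G_s(u)\ \ \forall s\in I\}.$$

We consider the problem of finding $(u^*,g^*)\in\Gamma$ such that

$$\langle g_s^*,u_s-u_s^*\rangle\ge0\quad\forall u_s\in U_s,\ s\in I. \tag{2}$$

We also use the *sum setting*, in which $E$ is the $l_2$-sum of the spaces $E_s$, $U=E\cap\prod U_s$ is nonempty, and $G:U\to E^*$ is single-valued. There (2) is the usual VI, $\langle G(u^*),u-u^*\rangle\ge0$ for all $u\in U$. If the whole product lies in $E$, then $\rho$ induces the norm topology on it. The space $l_2$ is always decomposed into its scalar coordinates.

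The main existence theorem uses the following assumptions.

**(A1)** Each $U_s$ is weakly compact.

**(A2)** Each $G_s$ has nonempty convex values and bounded range, and its graph is closed in $(U,\rho)\times(E_s^*,w^*)$.

For single-valued $G_s$, (A2) means boundedness and continuity from $\rho$ to the weak\* topology. No weak continuity in $u$ is assumed. Under (A2), let $W_s$ be a closed ball containing the range of $G_s$. Then $W=\prod W_s$ is compact in the product of the weak\* topologies, $\Gamma$ is closed in $U\times W$, and each function $(u,g)\mapsto\langle g_s,u_s\rangle$ is continuous on $U\times W$.

A *box* is a product of nonempty closed convex sets $B_s\subseteq U_s$. Compactness of a box refers to $\rho$. In particular, $[u,v]=\prod[u_s,v_s]$ is a compact box.

**LEMMA 1.** *If $B$ is a compact box and (A2) holds on $B$, then (2), with $B$ in place of $U$, has a solution.*

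*Proof.* The mapping

$$(u,g)\mapsto\prod_s\operatorname{Argmin}_{B_s}\langle g_s,\cdot\rangle\times\prod_sG_s(u)$$

of the compact convex set $B\times W$ into itself has a closed graph and nonempty convex values. By the theorem of Fan (1952) and Glicksberg (1952), such a mapping has a fixed point. This point is a solution. □

Let $D$ be a box. For each nonempty finite set $S\subseteq D$, choose a solution on the compact box $\prod\operatorname{conv}\{w_s\mid w\in S\}$. Ordering the sets $S$ by inclusion gives a *Galerkin net* $(x^i,g^i)$ on $D$. For every $w\in D$ we eventually have

$$\langle g_s^i,x_s^i-w_s\rangle\le0\quad\text{for all }s\in I\text{ simultaneously}. \tag{3}$$

We call a net $(x^i,g^i)$ in $\Gamma$ *regular* if, for every $s$, the net $x_s^i$ converges weakly to some $\bar x_s$, the net $g_s^i$ converges weak\*, and $\langle g_s^i,x_s^i\rangle$ converges. We then call $\bar x$ its limit and put

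$$A_s(w)=\lim_i\langle g_s^i,x_s^i-w\rangle,\qquad w\in E_s.$$

**LEMMA 2.** *Under (A1) and (A2), every net in $\Gamma$ has a regular subnet. For a regular net, each $A_s$ is affine and weakly continuous. Moreover, for $(v,h)\in\Gamma$ we have $\rho(\bar x,v)\le\sup_i\rho(x^i,v)$ and*

$$\lim_i\langle h_s-g_s^i,v_s-x_s^i\rangle=\langle h_s,v_s-\bar x_s\rangle+A_s(v_s). \tag{4}$$

The proof follows from the Tychonoff theorem, the weak lower semicontinuity of the norm, and expansion of the pairings.

## 3. Monotonicity with variable weights

For two points $(u,g),(v,h)\in\Gamma$, we write

$$p_s=\langle g_s-h_s,u_s-v_s\rangle.$$

**DEFINITION 1.** Let $a,b$ be sequences with $0<a_s\le b_s<\infty$. The mapping $G$ is said to be

(a) a *P-mapping* if, for any two points of $\Gamma$ with $u\ne v$, there is $s$ with $p_s>0$;

(b) *$(a,b)$-monotone* if, for any two points of $\Gamma$, there are weights $\alpha_s\in[a_s,b_s]$ such that $\sum_s\alpha_sp_s$ converges and is nonnegative.

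For $a=b=\alpha$, part (b) is scalar relative monotonicity with one weight vector (Definition 2, Allevi et al., 2004, with $\alpha=\beta$). For $a_s=1$ and constant $b_s$, it corresponds to the $P_*$ condition of Kojima et al. (1991).

In the sum setting we have $\sum|p_s|<\infty$. Hence $G$ is a P-mapping if and only if each pair $u\neq v$ admits bounded positive weights with $\sum\alpha_sp_s>0$. Indeed, if $p_k>0$, it suffices to take $\alpha_k$ large and all other weights equal to one. For matrices, this observation is due to Fiedler and Pták (1962).

Both properties make solutions on compact boxes stable in the following sense.

**LEMMA 3.** *Let (A2) hold, let $T$ be a compact box, and let $(v,h)\in\Gamma$ and $q_s\in E_s^*$ satisfy $v\in T$ and*

$$\langle h_s-q_s,w_s-v_s\rangle\ge0\quad\forall w\in T,\ s\in I.$$

*Suppose that either $G$ is a P-mapping and all $\lambda_s=0$, or $G$ is $(a,b)$-monotone and all $\lambda_s>0$. If $(y^n,k^n)\in\Gamma$, $\rho(y^n,T)\to0$, and*

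$$\limsup_n\big[\langle k_s^n-q_s,y_s^n-v_s\rangle+\lambda_s\|y_s^n-v_s\|\big]\le0\quad\forall s\in I,$$

*then $y^n\to v$.*

*Proof.* Every subsequence has a cluster point $(y,k)\in\Gamma$ with $y\in T$. The two inequalities give $\langle k_s-h_s,y_s-v_s\rangle\le-\lambda_s\|y_s-v_s\|$ for all $s$. In either case this forces $y=v$. □

## 4. Existence results

**THEOREM 1.** *Let (A1) and (A2) hold. Suppose that*

(i) *$G$ is a P-mapping, or*

(ii) *$G$ is $(a,b)$-monotone for some $a$ and $b$.*

*Then VI (2) has a solution. In case (i), the point $u^*$ is unique.*

In case (ii), $b$ may grow arbitrarily fast, and no summability of the weighted mapping is required.

The proof rests on a lemma which exchanges the roles of a point and a net. Fix an index $s_0$ and numbers $\mu_s$ with $\mu_{s_0}<0$. For $s\ne s_0$, let $\mu_s=0$ in case (i) and $\mu_s>0$ in case (ii).

**DEFINITION 2.** A *configuration* consists of a point $(v,h)\in\Gamma$, a regular net $(x^i,g^i)$ with limit $\bar x$ and functions $A_s$, a finite set $N\subset I$ containing $s_0$, and closed convex sets $K_s\subseteq U_s$, $s\notin N$. They must satisfy the following conditions.

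**(C1)** For $s\notin N$, the points $v_s$ and $x_s^i$ belong to $K_s$. For every family $w_s\in K_s$, $s\notin N$, we eventually have $\langle g_s^i,x_s^i-w_s\rangle\le0$ for all $s\notin N$ simultaneously.

**(C2)** $\langle h_s,v_s-\bar x_s\rangle\le0$ for $s\notin N$.

**(C3)** $\langle h_s,v_s-\bar x_s\rangle+A_s(v_s)<\mu_s$ for $s\in N$.

By (4), condition (C3) says that the products $p_s$ between the point and the net are eventually below $\mu_s$ for $s\in N$.

**LEMMA 4.** *Under the assumptions of Theorem 1, let a configuration, a number $\varepsilon>0$ and an integer $n$ be given. Then there is a configuration with a point $(v',h')$, a net $(y^j,k^j)$ with limit $\bar y$, and a set $N'\supseteq N$, such that*

(a) *$\rho(y^j,v)\le\varepsilon$ for all $j$;*

(b) *$\rho(v',x^i)\le\varepsilon$ for some $i$;*

(c) *$v'_s=\bar y_s$ whenever $s\le n$ and $s\notin N'$.*

*Proof.* Put $\sigma_s=\operatorname{diam}U_s$. In case (i), let all $\lambda_s=0$. In case (ii), choose $\lambda_s>0$ so small that $\lambda_s\sigma_s<\mu_s$ for $s\notin N$, and that (C3) remains true after adding $\lambda_s\sigma_s$ to its left side. We proceed in three steps.

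*Step 1. The point is replaced by a net.* Let $T=[v,\bar x]$. Put $q_s=h_s$ for $s\in N$ and $q_s=0$ otherwise. By (C2), $\langle h_s-q_s,w_s-v_s\rangle\ge0$ for all $w\in T$ and all $s$. Also $T_s\subseteq K_s$ for $s\notin N$, since $K_s$ is convex and weakly closed.

For $m\ge\max(n,\max N)$, define a box $D^m\supseteq T$ by

$$D_s^m=\begin{cases}T_s,&s\in N,\\ (1-\frac1m)T_s+\frac1mK_s,&s\le m,\ s\notin N,\\ K_s,&s>m.\end{cases}$$

Let $\eta_m$ be the supremum of $\rho(y,v)$ over all $(y,k)\in\Gamma$ such that $y\in D^m$ and

$$\langle k_s-q_s,y_s-v_s\rangle+\lambda_s\|y_s-v_s\|\le0\quad\forall s\le m. \tag{5}$$

For $y\in D^m$ and $s\le m$, the distance from $y_s$ to $T_s$ is at most $\sigma_s/m$. Hence $\eta_m\to0$ by Lemma 3. Using continuity, fix $m$ so large that $\eta_m\le\varepsilon$ and

$$\langle h_s,y_s-\bar x_s\rangle+A_s(y_s)+\lambda_s\sigma_s<\mu_s\quad\text{whenever }s\in N,\ \rho(y,v)\le\eta_m. \tag{6}$$

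Write $D=D^m$ and $M=\{1,\dots,m\}\setminus N$.

Let $J_s(u)$ be the subdifferential of $\|\cdot-v_s\|$ at $u_s$. Its elements have norm at most one and take the value $\|u_s-v_s\|$ at $u_s-v_s$. The mapping with components $G_s-q_s+\lambda_sJ_s$ for $s\le m$, and $G_s$ for $s>m$, satisfies (A2). Take a Galerkin net for it on $D$, using only finite sets that contain $v$.

Denote the points of this net by $y^j$ and the corresponding elements of $G_s(y^j)$ by $k_s^j$. Pass to a subnet for which $(y^j,k^j)$ is regular, with limit $\bar y\in D$ and functions $A'_s$. Every $(y^j,k^j)$ satisfies (5). Hence (a) holds and $\rho(\bar y,v)\le\eta_m$. From (3) we obtain

$$A'_s(w)\le\langle q_s,\bar y_s-w\rangle+\lambda_s\sigma_s\quad\forall w\in D_s,\ s\le m. \tag{7}$$

*Step 2. A member of the old net is selected.* We claim that, for all sufficiently large $i$, the point $(x,g)=(x^i,g^i)$ satisfies

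$$\langle g_s,x_s-\bar y_s\rangle\le0\quad\forall s\notin N, \tag{8}$$

$$\langle g_s,x_s-\bar y_s\rangle+A'_s(x_s)<\mu_s\quad\forall s\in N, \tag{9}$$

$$A'_s(x_s)\le0\ \text{ in case (i)},\qquad A'_s(x_s)<\mu_s\ \text{ in case (ii)},\qquad\forall s\in M. \tag{10}$$

Inequality (8) follows from (C1), because $\bar y_s\in D_s\subseteq K_s$. The left side of (9) tends to $A_s(\bar y_s)+A'_s(\bar x_s)$. This is less than $\mu_s$ by (7) with $w=\bar x_s$ and (6) with $y=\bar y$.

Now let $s\in M$, so that $q_s=0$. In case (ii), (7) gives $A'_s(\bar x_s)<\mu_s$, and (10) follows by weak continuity. In case (i), we have $A'_s\le0$ on $D_s$. If $A'_s(\bar x_s)<0$, weak continuity applies again. If $A'_s(\bar x_s)=0$, then for every $i$,

$$\tfrac1mA'_s(x_s^i)=A'_s\big((1-\tfrac1m)\bar x_s+\tfrac1mx_s^i\big)\le0.$$

Since $N$ and $M$ are finite, the claim follows. Fix such a point $(x,g)$.

*Step 3. The new configuration is formed.* In case (ii), take $(v',h')=(x,g)$ and $N'=\{1,\dots,m\}$, and keep the sets $K_s$ for $s>m$. Condition (C1) follows from (3), since the mapping and the sets were not changed for $s>m$. Conditions (C2) and (C3) follow from (8)–(10). Assertions (b) and (c) are immediate.

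In case (i), we first perturb $x$ to obtain strict inequalities. Put $q'_s=g_s$ for $s\in N$ and $q'_s=0$ otherwise. Choose $e_s\in E_s^*$ with $\langle e_s,x_s-\bar y_s\rangle=\|x_s-\bar y_s\|$. For $\tau>0$, Lemma 1 gives $(v^\tau,h^\tau)\in\Gamma$ with $v^\tau\in[x,\bar y]$ and

$$\langle h_s^\tau-q'_s+\tau e_s,w_s-v_s^\tau\rangle\ge0\quad\forall w\in[x,\bar y],\ s\in I.$$

Taking $w=x$ and applying Lemma 3, which is possible by (8), we get $v^\tau\to x$ as $\tau\to0$. Taking $w=\bar y$, we get

$$\langle h_s^\tau-q'_s,v_s^\tau-\bar y_s\rangle\le-\tau\|v_s^\tau-\bar y_s\|. \tag{11}$$

Fix $\tau$ so small that $\rho(v^\tau,x)\le\varepsilon$ and that (9) holds with $v_s^\tau$ in place of $x_s$ and with the same $g_s$. Set

$$(v',h')=(v^\tau,h^\tau),\qquad N'=N\cup\{s\in M\mid v'_s\ne\bar y_s\},\qquad K'_s=D_s\ \ (s\notin N').$$

Then (b) and (c) hold. It remains to check the three conditions.

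If $s\in M\setminus N'$, then $v'_s=\bar y_s\in D_s$. If $s>m$, then $v'_s\in K_s=D_s$. The rest of (C1) follows from (3), since $q_s=0$ and $\lambda_s=0$ outside $N$. Condition (C2) follows from (11).

For $s\in N$, (11) gives $\langle h'_s,v'_s-\bar y_s\rangle\le\langle g_s,v'_s-\bar y_s\rangle$, so (C3) holds by the choice of $\tau$. For $s\in N'\setminus N$, (11) gives $\langle h'_s,v'_s-\bar y_s\rangle<0$. Also $A'_s(v'_s)\le0$, since $A'_s$ is nonpositive at both $x_s$ and $\bar y_s$. Thus (C3) holds for these indices too. □

*Proof of Theorem 1.* Take a Galerkin net on $U$ and pass to a regular subnet, with limit $\bar x$ and functions $A_s$. By (3), $A_s\le0$ on $U_s$. We show that $\bar x$ is a solution.

Suppose it is not. Then there is $s_0$ such that

$$\max_{g\in G_{s_0}(\bar x)}\ \inf_{w\in U_{s_0}}\langle g,w-\bar x_{s_0}\rangle<0.$$

The function is affine in each variable and continuous in $g$, which ranges over a weak\* compact convex set. Hence the two operations can be interchanged (Kneser, 1952). So there is $w\in U_{s_0}$ with $\langle g,w-\bar x_{s_0}\rangle<0$ for all $g\in G_{s_0}(\bar x)$.

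Obtain $v$ from $\bar x$ by replacing $\bar x_{s_0}$ with $\bar x_{s_0}+t(w-\bar x_{s_0})$, and take $h$ with $(v,h)\in\Gamma$. By (A2), $\langle h_{s_0},v_{s_0}-\bar x_{s_0}\rangle<0$ for small $t>0$. Choose $\mu_{s_0}$ strictly between this number and zero. For $s\neq s_0$, take $\mu_s=0$ in case (i). In case (ii), take $\mu_s>0$ such that

$$a_{s_0}\mu_{s_0}+\sum_{s\ne s_0}b_s\mu_s<0. \tag{12}$$

With $N=\{s_0\}$ and $K_s=U_s$, we have a configuration. We number it 1.

Apply Lemma 4 to the $r$th configuration, with $\varepsilon=2^{-r}$ and $n=r$, to obtain the next one. Denote the points, nets and finite sets so obtained by $(v^r,h^r)$, $\xi^r$ and $N^r$. Every member of $\xi^{r+1}$ is within $2^{-r}$ of $v^r$, and $v^{r+2}$ is within $2^{-r-1}$ of one such member. Therefore $\rho(v^{r+2},v^r)\le2^{1-r}$, and there are limits

$$u=\lim_rv^{2r},\qquad u'=\lim_rv^{2r+1}.$$

By (C3) and (4), the net $\xi^{r+1}$ has a member $(y^r,k^r)$ such that

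$$\langle h_s^{r+1}-k_s^r,v_s^{r+1}-y_s^r\rangle<\mu_s\quad\forall s\in N^{r+1}.$$

Along even $r$ we have $y^r\to u$ and $v^{r+1}\to u'$. Taking a cluster point of $(k^r,h^{r+1})$ in $W\times W$, we obtain $(u,g),(u',g')\in\Gamma$ with $p_s\le\mu_s$ for all $s\in\bigcup_rN^r$.

If $s$ lies in no $N^r$, then (a), (c) and Lemma 2 give

$$\min\{1,\|v_s^{r+1}-v_s^r\|\}\le2^{s-r}\quad\text{for }r\ge s.$$

Hence $u_s=u'_s$ and $p_s=0\le\mu_s$.

Thus $p_s\le\mu_s$ for every $s$. In case (i), this means $p_{s_0}<0$, so that $u\ne u'$, while no $p_s$ is positive. In case (ii), (12) shows that every admissible weighted sum is negative. Both conclusions contradict the hypothesis, so $\bar x$ is a solution.

Finally, any two solutions satisfy $p_s\le0$ for all $s$. This gives uniqueness in case (i). □

The scalarization used in Section 5 of Allevi et al. (2004) carries the result over to vector problems. Let $F$ be a Banach space ordered by a closed convex solid cone $C$, and let $C^*$ be the conjugate cone.

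**COROLLARY 1.** *Let (A1) hold and let $G_s:U\to2^{L(E_s,F)}$. Suppose that, for some $z\in C^*\setminus\{0\}$, the mapping $(z\circ G_s\mid s\in I)$ satisfies (A2) and one of conditions (i), (ii) of Theorem 1. Then there are $u^*\in U$ and $g_s\in G_s(u^*)$ such that, for every $u\in U$,*

$$g_s(u_s-u_s^*)\notin-\operatorname{int}C\quad\forall s\in I,\qquad\text{and}\qquad\sum_{s\in I}g_s(u_s-u_s^*)\notin-\operatorname{int}C$$

*whenever the series converges.*

*Proof.* Theorem 1 gives $u^*$ and $g_s$ with $z(g_s(u_s-u_s^*))\ge0$ for all $u_s\in U_s$ and all $s$. It remains to note that $z$ is negative on $-\operatorname{int}C$. □

When the weights have a common upper bound, a much simpler argument works. It needs less continuity and allows unbounded sets.

**THEOREM 2.** *In the sum setting, let all $E_s$ be reflexive. Let $G$ be bounded on bounded sets, weakly continuous on finite-dimensional convex subsets of $U$, and $(a,b)$-monotone with $\sup_sb_s<\infty$. Suppose that there are $u^0\in U$ and $R>0$ such that*

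$$\langle G(u),u-u^0\rangle>0\quad\text{for all }u\in U\text{ with }\|u\|>R.$$

*Then VI (2) has a solution.*

*Proof.* For an integer $n$ and a finite set $S\subseteq U$ containing $u^0$, consider the box with factors $\operatorname{conv}\{w_s\mid w\in S\}$ for $s\le n$ and $\{u_s^0\}$ for $s>n$. By Lemma 1, the VI on this box has a solution $x=x^{n,S}$. Testing with $u^0$ gives $\|x\|\le R$. A subnet of these solutions converges weakly to some $\bar x\in U$.

Suppose $\bar x$ is not a solution. By continuity along a segment, there is $v\in U$ which differs from $\bar x$ in a single component $s_0$ and satisfies $\langle G_{s_0}(v),v_{s_0}-\bar x_{s_0}\rangle<0$. Consider the products $p_s$ for the pair $v,x$. Once $v\in S$, we have

$$p_s\le\langle G_s(v),v_s-x_s\rangle\quad(s\le n),\qquad\sum_{s>n}|p_s|\le\|G(v)-G(x)\|\Big(\sum_{s>n}\|v_s-u_s^0\|^2\Big)^{1/2}.$$

The last expression tends to zero. So does $\sum_s|\langle G_s(v),\bar x_s-x_s\rangle|$, because each term tends to zero and the tails are uniformly small by the Cauchy–Schwarz inequality. Consequently,

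$$\limsup p_{s_0}<0,\qquad\sum_{s\ne s_0}\max\{p_s,0\}\to0.$$

Since $b$ is bounded, every admissible weighted sum is eventually negative, a contradiction. □

## 5. Non-existence results

Corollary 1 and Theorem 4 of Allevi et al. (2004) replace weak compactness by coercivity. We first show that nothing similar is possible for P-mappings.

**THEOREM 3.** *For every $\varepsilon>0$, there is a mapping $f:l_2\to l_2$ with bounded range, nonnegative components and Lipschitz constant at most $1+\varepsilon$, such that $G(u)=u-f(u)$ is a P-mapping and*

$$\|G(u)\|\ge1\quad\forall u\in l_2.$$

Lipschitz mappings without approximate fixed points are known to exist (Benyamini and Sternfeld, 1983; Lin and Sternfeld, 1985). Norms of tails were used in a related construction by Komorowski and Wośko (1990). The new requirement here is the P property.

*Proof.* Put $\theta=1+\varepsilon/2$. Choose $\delta>0$ with $\delta^2+4\theta\delta\le\varepsilon^2/4$, and put $R=e^{\theta/\delta}$. Define

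$$\psi(r)=\begin{cases}\theta,&0\le r\le1,\\ \theta-\delta\ln r,&1\le r\le R,\\ 0,&r\ge R,\end{cases}\qquad c(t)=\min\{t^+,1\},$$

where $t^+=\max\{t,0\}$. With the convention $u_0=1$, set

$$r_s(u)=\Big(\sum_{k\ge s}(u_k^+)^2\Big)^{1/2},\qquad f_s(u)=\psi(r_s(u))\,c(u_{s-1}),\qquad s\in I. \tag{13}$$

We verify four properties.

*(i) The range is bounded.* Let $k$ be the first index with $r_k(u)\le R$. Then $f_s(u)=0$ for $s<k$. Hence $\|f(u)\|^2\le\theta^2(1+R^2)$.

*(ii) The Lipschitz constant is at most $1+\varepsilon$.* Let $u=u(t)$ move along a segment with velocity $d$, and put $d_0=0$. Each $f_s(u(t))$ is Lipschitz in $t$. For almost all $t$,

$$\Big|\frac{d}{dt}f_s(u)\Big|\le\theta|d_{s-1}|+\delta\|d\|\,\frac{c(u_{s-1})}{r_s(u)}\,\chi_s,$$

where the last term is present ($\chi_s=1$) only if $1\le r_s(u)\le R$.

These indices form a finite interval $k\le s\le l$, possibly empty. On it, the numbers $\tau_s=c(u_{s-1})^2/r_s^2$ belong to $[0,1]$. For $k<s\le l$ we have

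$$\tau_s\le2\ln(1+\tau_s)\le4\ln(r_{s-1}/r_s).$$

Therefore $\sum_{s=k}^l\tau_s\le1+4\ln R$. The $l_2$-norm of the derivative is thus at most

$$\big(\theta+\sqrt{\delta^2+4\theta\delta}\,\big)\|d\|\le(1+\varepsilon)\|d\|,$$

and integration proves the assertion.

*(iii) $G$ is a P-mapping.* Suppose that

$$p_s=(u_s-v_s)^2-(f_s(u)-f_s(v))(u_s-v_s)\le0\quad\forall s\in I.$$

By symmetry, we may assume $\|u^+\|\ge\|v^+\|$. We show by induction that $u_s\le v_s$ for all $s$. If this holds for the indices below $s$, then

$$r_s(u)^2=\|u^+\|^2-\sum_{1\le k<s}(u_k^+)^2\ \ge\ \|v^+\|^2-\sum_{1\le k<s}(v_k^+)^2=r_s(v)^2.$$

Since $\psi$ is nonincreasing and $c$ is nondecreasing, $f_s(u)\le f_s(v)$. The inequality $u_s>v_s$ would then give $p_s>0$. This completes the induction.

Thus $u^+\le v^+$ componentwise, while $\|u^+\|\ge\|v^+\|$. It follows that $u^+=v^+$, and hence $f(u)=f(v)$. Now $p_s=(u_s-v_s)^2$, so $u=v$.

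*(iv) $\|G(u)\|\ge\varepsilon/2$.* Let $k$ be the first index with $r_k(u)\le1$. Then

$$\sum_{s\ge k}f_s(u)^2=\theta^2\big(c(u_{k-1})^2+r_k^2\big)\ge\theta^2.$$

Indeed, either $c(u_{k-1})=1$, or $k>1$ and the expression in parentheses equals $r_{k-1}^2>1$. Since $f_s\ge0$, we have $|u_s-f_s(u)|\ge|u_s^+-f_s(u)|$. The triangle inequality on the indices $s\ge k$ gives

$$\|G(u)\|\ge\theta-r_k\ge\varepsilon/2.$$

Finally, replace $f(u)$ by $(2/\varepsilon)f(\varepsilon u/2)$. This preserves (i)–(iii) and turns the bound in (iv) into 1. □

The mapping $G$ satisfies $\langle G(u),u\rangle\ge\|u\|^2-\|u\|\sup\|f\|$. It therefore meets both coercivity conditions of Allevi et al. (2004), with unit weights. Moreover, $u\mapsto G(u)+\varepsilon u$ is monotone. The constant $1+\varepsilon$ cannot be replaced by 1, since then $G$ would be monotone and would have a zero by Theorem 2.

The complementarity problem for $G$ on the nonnegative cone of $l_2$ has no approximate solutions either. Its natural residual is $u-(u-G(u))^+=G(u)$.

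We next show that the bound on the weights in Theorem 2 is exact, in two different ways. Write $\mathbf 1=(1,1,\dots)$.

**THEOREM 4.** *Let $b_s\ge1$ for all $s$. The following assertions are equivalent.*

(i) *$\sup_sb_s<\infty$.*

(ii) *Every Lipschitz $(\mathbf1,b)$-monotone mapping $G:l_2\to l_2$, such that $\langle G(u),u\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, has a zero.*

(iii) *VI (2) is solvable for every compact product of intervals $U\subset l_2$ and every bounded affine $(\mathbf1,b)$-monotone mapping $G:U\to l_2$, not necessarily continuous.*

*If $b$ is unbounded, the counterexamples to (ii) and (iii) can be chosen to be P-mappings for which, at each pair of points, all but finitely many weights equal one.*

*Proof.* By Theorem 2, (i) implies (ii) and (iii).

Let $b$ be unbounded. Choose indices $s_1<s_2<\cdots$ with $b_{s_k}\ge4^k$. On all other coordinates we put $G_s(u)=u_s$ and use the weight one; for (iii) we also put $U_s=\{0\}$ there. After renumbering, we may therefore assume $b_s\ge4^s$ for all $s$.

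*Failure of (ii).* Put $R_t(u)=(\sum_{k\ge t}u_k^2)^{1/2}$ and $\omega(r)=1-1/\max\{1,r\}$, and define

$$G_s(u)=\frac{u_s-1}{s}+\Big(\frac1s\sum_{t=1}^s\omega(R_t(u))\Big)u_s. \tag{14}$$

This mapping takes values in $l_2$. For each $u$, only finitely many of the numbers $\omega(R_t(u))$ are nonzero. Hence $sG_s(u)\to-1$, and $G$ has no zero.

Write $T_s=R_s(u)^2$, so that $u_s^2=T_s-T_{s+1}$. The average in (14) lies between $\omega(R_s(u))$ and 1. Since $\omega$ is nondecreasing,

$$\sum_s\omega(R_s(u))u_s^2\ge\int_0^{\|u\|^2}\omega(\sqrt T)\,dT\ge\|u\|^2-2\|u\|.$$

As $\sum s^{-2}<4$, we obtain $\langle G(u),u\rangle\ge\|u\|^2-4\|u\|$.

Along a segment with velocity $d$, the derivative of the average in (14) is at most $\|d\|/\max\{1,T_s\}$ in absolute value, almost everywhere. Also

$$\sum_s\frac{u_s^2}{\max\{1,T_s\}^2}\le\int_0^\infty\frac{dT}{\max\{1,T\}^2}=2.$$

Thus $G$ is Lipschitz with constant at most $2+\sqrt2$.

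Let $\Pi_t$ be the projection onto the coordinates $k\ge t$, and put $Q(x)=\omega(\|x\|)x$. The mapping $Q$ is the identity minus the metric projection onto the unit ball, so it is monotone. Therefore

$$\sum_ssp_s=\|u-v\|^2+\sum_t\langle Q(\Pi_tu)-Q(\Pi_tv),\Pi_tu-\Pi_tv\rangle\ge\|u-v\|^2. \tag{15}$$

The sum over $t$ has finitely many nonzero terms, and the series on the left converges absolutely. For $u\ne v$, take $\alpha_s=s$ for $s\le n$ and $\alpha_s=1$ for $s>n$. If $n$ is large, then $\sum\alpha_sp_s>0$. Hence $G$ is a $(\mathbf1,b)$-monotone P-mapping.

*Failure of (iii).* We use a dependence on the tail, in the spirit of Peleg (1969). Let $U=\prod[0,2^{-s}]$, and let $\varphi(u)$ be the limit of $2^su_s$ along a fixed free ultrafilter. Define

$$G_s(u)=2^{-s}\big(2^su_s-1+s\varphi(u)\big). \tag{16}$$

This is a bounded affine mapping from $U$ to $l_2$. A solution of (2) must satisfy $2^su_s=(1-s\varphi(u))^+$ for all $s$. If $\varphi(u)=0$, this gives $\varphi(u)=1$. If $\varphi(u)>0$, it gives $\varphi(u)=0$. So there is no solution.

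For $u\ne v$, put $e_s=2^s(u_s-v_s)$ and $\tau=\varphi(u)-\varphi(v)$. Then

$$p_s=4^{-s}(e_s^2+s\tau e_s)\ge-4^{-s}s^2\tau^2/4.$$

If $\tau=0$, then $\sum p_s=\|u-v\|^2>0$. Otherwise, since $e_s\to\tau$ along the ultrafilter, there is $k$ with $\tau e_k\ge\tau^2/2$. Take $\alpha_k=4^k$ and all other weights equal to one. As $\sum s^24^{-s}=20/27$, we get

$$\sum_s\alpha_sp_s\ge\frac{\tau^2}{2}-\frac{5\tau^2}{27}>0.$$

Hence $G$ is a $(\mathbf1,b)$-monotone P-mapping. □

By (15), the mapping (14) is even relatively monotone with the fixed weights $\alpha_s=\beta_s=s$. The only hypothesis of Theorem 4 of Allevi et al. (2004) that it violates is that the weighted mapping take values in the conjugate space, together with the conditions placed on those values. That hypothesis therefore cannot be dropped, even for Lipschitz mappings. The mapping (16) shows that the closed graph condition in Theorem 1 cannot be weakened to hemicontinuity, which is enough for fixed weights.

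Finally, we show that Theorem 1 needs the P inequality for points that differ in infinitely many components.

**EXAMPLE 1.** Let $B$ be the closed unit ball of $l_2$. Following Kakutani (1943), consider

$$\Phi(x)=(1-\|x\|,x_1,x_2,\dots).$$

This mapping sends $B$ into itself and is $\sqrt2$-Lipschitz. Put $E_s=l_2$, $U_s=2^{-s}B$, and

$$G_s(u)=u_s-2^{-s}\Phi(2^{s+1}u_{s+1}).$$

Then (A1) and (A2) hold, and $G$ is Lipschitz in the sum setting. If $u$ and $v$ differ in finitely many components, then

$$\sum_s16^sp_s\ge\Big(1-\frac1{\sqrt2}\Big)\sum_s16^s\|u_s-v_s\|^2.$$

So every finite subsystem is strongly monotone after weighting.

A solution of (2) would give points $x^s=2^su_s$ with $x^s=\Phi(x^{s+1})$ for all $s$. The $k$th coordinate of $x^s$ is then $1-\|x^{s+k}\|$, so that

$$\|x^s\|^2=\sum_{k>s}(1-\|x^k\|)^2.$$

Convergence of this series implies that the left side tends to one and the right side to zero. Thus there is no solution.

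We have not decided whether Theorem 1 remains true for pseudomonotonicity with variable weights, or for the non-strict inequality with weights that are not confined to prescribed intervals.
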